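\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\K}{\mathcal K}
\allowdisplaybreaks

\title{Performance-Barrier Event-Triggered Backstepping Control of Reaction-Diffusion PDEs: A Minimal Dwell-Time of Optimal Order for Strong Reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study performance-barrier event-triggered control (P-ETC) of the equation $u_t=\varepsilon u_{xx}+\lambda(x)u$, $\lambda>0$, under Robin actuation. We use the same backstepping gain as Rathnayake, Diagne, Cort\'es, and Krstic, and assume that the target system has a positive Robin coefficient. For constant $\lambda$ and an insulated free end, the minimal dwell-time certified by their theorem is exponentially small in $\sqrt{\lambda/\varepsilon}$. We give a P-ETC whose minimal dwell-time is at least $c\,\varepsilon/(\varepsilon+\lambda_{\max})^2$ and which yields global exponential stability in $L^2$ at any prescribed fraction, less than one, of the continuous-time decay rate. The constant $c$ depends only on this fraction and on a scale-invariant shape constant of $\lambda$. We also prove a converse. If $\lambda_{\min}/\varepsilon$ exceeds a threshold determined by the shape constant, then every update sequence whose dwell-times are all at least $2500\,\varepsilon/\lambda_{\min}^2$ makes the closed loop diverge from an open cone of initial data. In this regime, no triggering mechanism for this gain improves on the order $\varepsilon/\lambda^2$. The guaranteed dwell-time carries over to periodic event-triggering and, given a sufficiently fast observer, to output feedback.
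\end{abstract}

\section{Introduction}

\subsection{The State of the Art}
In event-triggered control (ETC) by emulation, a feedback law is designed in continuous time and its value is refreshed only when a triggering condition is met. The \emph{minimal dwell-time}, a lower bound on the time between updates that holds for all initial data, determines how fast the actuator and the network must be.

For reaction-diffusion PDEs, Karafyllis and Krstic \cite{KK18} showed that backstepping boundary control tolerates sufficiently fast sampling. Event-triggered versions were obtained by a small-gain argument in \cite{EKK} and by dynamic triggers in \cite{RDEK,RDK}, with periodic and self-triggered variants in \cite{RD}. Ong and Cort\'es \cite{OC} introduced performance-barrier ETC (P-ETC) for ODEs. There, the Lyapunov function need not decrease, but it must stay below a prescribed decaying signal. The work closest to ours is that of Rathnayake, Diagne, Cort\'es, and Krstic \cite{RDCK}, who brought P-ETC to reaction-diffusion PDEs. Their main theorem gives exponential convergence and a minimal dwell-time inherited from the earlier dynamic trigger. In their example, this dwell-time is $0.01$\,s, whereas the simulated averages are about $10$\,s.

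Later work addresses other features of these designs. For $2\times2$ hyperbolic systems, \cite{RD26} strengthens exponential convergence to exponential stability, and \cite{SD} develops observer-based P-ETC. For bounded input operators, \cite{BBELL} gives observer-based ETC with a uniform dwell-time when the unstable part is finite-dimensional. If emulation is abandoned, the gain can instead be designed for a given sampling period; see \cite{Liu}. We are not aware of a result that determines how long a dwell-time the backstepping gain itself permits.

\subsection{Contributions}
We answer this question, up to constant factors, for strong reaction. We keep the plant and the gain of \cite{RDCK} and work under Assumption~\ref{as}, which is weaker than the assumption made there. Our constants depend on $\lambda$ only through the shape constant $\Theta$ in \eqref{shape}, and they do not depend on the Robin coefficient.

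The first contribution is a continuous-time P-ETC (P-CETC) with a minimal dwell-time of order at least $\varepsilon/(\varepsilon+\lambda_{\max})^2$ (Theorem~\ref{t1}). By comparison, for constant $\lambda\ge8\varepsilon$ and an insulated free end, the dwell-time in \cite[Theorem 1]{RDCK} is below $\varepsilon^{-2}e^{-2\sqrt{\lambda/\varepsilon}}$ for every allowed tuning (Proposition~\ref{old}). We also obtain exponential stability in place of convergence, at any fixed fraction less than one of the continuous-time rate. The gain is exponentially large in the plant coordinates, but we show that it is only polynomially large in the target coordinates. We then compare the holding error with the energy dissipated over an entire hold. In general the proof uses a weighted Lyapunov function. For the unweighted function of \cite{RDCK}, the dwell-time bound loses an explicit factor, which is at most polynomial under the assumption made there.

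The second contribution is a matching impossibility result for large $\lambda_{\min}/\varepsilon$ (Theorem~\ref{t4}). It covers every rule for choosing the update times, including rules that know the whole future trajectory. It concerns the minimal dwell-time of this gain, and it makes no claim about average dwell-times or other gains.

The third contribution extends the guarantee to periodic event-triggering (P-PETC) and to output feedback with a sufficiently fast observer (Theorems~\ref{t2} and~\ref{t3}).

Triggering when a Lyapunov function meets a decaying bound is an established idea \cite{MAT,OC}. The running maximum in our observer-based trigger is adapted from \cite{SD}. The compound Poisson expansion used in Lemma~\ref{sub} is classical in probability \cite{Bon}. Our contribution lies in the estimates on the dwell-time.

\subsection{Organization}
Section 2 recalls the control law and its emulation. Section 3 contains the P-ETC designs and the converse. Section 4 evaluates the new dwell-time on the example of \cite{RDCK}, and Section 5 concludes.

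\subsection{Notation}
The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes the operator norm. The supremum norm is $\|\cdot\|_\infty$. We write $u[t]=u(\cdot,t)$, and $f_{\min},f_{\max}$ for the extreme values of $f$ on $[0,1]$. The letters $c,C$ denote positive constants that depend only on $\Theta$ and may change from line to line.

\section{Continuous-time Control and Emulation}
The plant is
\begin{equation}\label{plant}
u_t=\varepsilon u_{xx}+\lambda(x)u,\qquad \theta_1u_x(0,t)=-\theta_2u(0,t),\qquad u_x(1,t)+qu(1,t)=U(t),
\end{equation}
for $x\in(0,1)$ and $t>0$. Here $\varepsilon>0$, the function $\lambda\in C^2([0,1])$ is positive, $(\theta_1,\theta_2)$ is $(1,0)$ or $(0,1)$, and $u[0]\in L^2(0,1)$. We set
\begin{equation}\label{shape}
\ell=\frac\lambda\varepsilon,\qquad \Lambda=\frac12\int_0^1\ell(x)\,dx,\qquad \wp=q-\Lambda,\qquad
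\Theta=\frac{\max\{\lambda_{\max},\|\lambda'\|_\infty,\|\lambda''\|_\infty\}}{\lambda_{\min}}.
\end{equation}
The shape constant $\Theta$ equals $1$ for constant $\lambda$ and is unchanged when $\lambda$ is multiplied by a positive number. Note that $\ell_{\min}\le2\Lambda\le\Theta\ell_{\min}$.

\subsection{Backstepping Control Design}
\begin{ass}\label{as}
$\wp>0$.
\end{ass}
The assumption in \cite{RDCK} is $q>\lambda_{\max}/(2\varepsilon)+\theta_1/2$, which implies $\wp>\theta_1/2$.

The kernel problem
\[
K_{xx}-K_{yy}=\ell(y)K,\qquad\theta_1K_y(x,0)=-\theta_2K(x,0),\qquad K(x,x)=-\frac12\int_0^x\ell(y)\,dy
\]
has a unique $C^2$ solution on $0\le y\le x\le1$ \cite{SK04,RDCK}. The backstepping transformation and the gain are
\begin{equation}\label{gain}
(\K f)(x)=f(x)-\int_0^xK(x,y)f(y)\,dy,\qquad k(y)=\wp K(1,y)+K_x(1,y).
\end{equation}
The operator $\K$ is boundedly invertible on $L^2(0,1)$. If $f\in C^2([0,1])$ satisfies the boundary condition at $x=0$, then $\K f$ and $f$ have the same value and derivative at $0$, and direct differentiation and integration by parts give
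\begin{align}
(\K f)''&=\K(f''+\ell f),\label{inter}\\
(\K f)'(1)+\wp(\K f)(1)&=f'(1)+qf(1)-\langle k,f\rangle.\label{bdry}
\end{align}
Hence $w[t]=\K u[t]$ solves the target system
\begin{equation}\label{target}
w_t=\varepsilon w_{xx},\qquad\theta_1w_x(0,t)=-\theta_2w(0,t),\qquad w_x(1,t)+\wp w(1,t)=d(t),
\end{equation}
where $d(t)=U(t)-\langle k,u[t]\rangle$. The continuous-time law is $U=\langle k,u\rangle$, for which $d=0$.

The eigenfunctions of the target system are $\psi_n(x)=\cos(\omega_nx-\theta_2\pi/2)$, $n\ge1$, with decay rates $\nu_n=\varepsilon\omega_n^2$, where $\omega_n>0$ solves
\begin{equation}\label{omega}
\omega_n-\theta_2\pi/2=(n-1)\pi+\arctan(\wp/\omega_n).
\end{equation}
Thus $\nu_1$ is the exact decay rate under continuous-time control. It follows from \eqref{omega} that
\begin{equation}\label{psi}
(n-1)\pi<\omega_n<n\pi,\qquad\psi_n(1)^2=\frac{\omega_n^2}{\omega_n^2+\wp^2},\qquad
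\|\psi_n\|^2=\frac12+\frac{\wp}{2(\omega_n^2+\wp^2)}\ge\frac12.
\end{equation}
The functions $e_n=\psi_n/\|\psi_n\|$ form an orthonormal basis.

\subsection{Emulation of the Backstepping Boundary Control}
Given event times $0=t_0<t_1<\cdots$, we apply
\begin{equation}\label{zoh}
U(t)=U_j=\langle k,u[t_j]\rangle,\qquad t\in[t_j,t_{j+1}).
\end{equation}
If $t_j$ is the last event, we put $t_{j+1}=\infty$. The signal $d$ is now the input holding error. We use the following result, which is \cite[Proposition 1]{RDCK} and is derived there from \cite[Theorem 4.11]{KK19}.

\begin{prop}[Well-posedness between control updates]\label{wp}
For $u[t_j]\in L^2(0,1)$ and a constant input on $[t_j,T]$, the system \eqref{plant} has a unique solution $u\in C^0([t_j,T];L^2(0,1))\cap C^1((t_j,T)\times[0,1])$ with $u[t]\in C^2([0,1])$ for $t>t_j$.
\end{prop}

Let $w_n=\langle w,e_n\rangle$. Projecting \eqref{target} onto $e_n$ gives
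\begin{equation}\label{modal}
\dot w_n=-\nu_n(w_n-r_nd),\qquad\langle k,u\rangle=\sum_{n\ge1}k_nw_n,
\end{equation}
where $r_n=e_n(1)/\omega_n^2$ and $k_n=\langle k,\K^{-1}e_n\rangle$. Both sequences are square summable.

The coefficients $k_n$ can be found without the kernel. Let $\varphi_n$ solve
\begin{equation}\label{phi}
\varphi_n''+(\omega_n^2+\ell)\varphi_n=0,\qquad\varphi_n(0)=\psi_n(0),\qquad\varphi_n'(0)=\psi_n'(0).
\end{equation}
By \eqref{inter} and uniqueness for ODEs, $\K\varphi_n=\psi_n$. Then \eqref{bdry} yields
\begin{equation}\label{kn}
k_n=\frac{\varphi_n'(1)+q\varphi_n(1)}{\|\psi_n\|}.
\end{equation}

\section{Performance-barrier Event-triggered Control}

\subsection{Preliminaries}
We first recall \cite[Theorem 1]{RDCK}. The symbols taken from that paper are used only in this subsection, in Remark~\ref{compare}, and in Section 4. Its trigger has a dynamic variable $m(t)>0$ and ensures
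\begin{equation}\label{oldbar}
\tfrac B2\|w[t]\|^2+m(t)\le e^{-b^*t}\big(\tfrac B2\|w[0]\|^2+m(0)\big)
\end{equation}
for some $b^*<\varepsilon/2$. The certified dwell-time is
\[
\tau_{\rm old}=\frac1a\ln\Big(1+\frac{\sigma_0a}{(1-\sigma_0)(a+\gamma\rho)}\Big),
\]
where $a,\gamma>0$, $\sigma_0\in(0,1)$, and $\rho=\varepsilon\kappa B/2$. The tuning conditions \cite[(40)--(44)]{RDCK} imply $\kappa>1$ and $\varepsilon B/2>2(\alpha_1+\alpha_2)/(\gamma(1-\sigma_0))$, where
\[
\alpha_1=3\varepsilon^2\|k''+k(1)k+\ell k\|^2,\qquad\alpha_2=3\varepsilon^2\big(k'(1)+qk(1)\big)^2.
\]

\begin{prop}\label{old}
Let $\theta_1=1$ and let $\lambda\ge8\varepsilon$ be constant. Under the assumptions of \cite[Theorem 1]{RDCK}, every allowed tuning has $\tau_{\rm old}\le\varepsilon^{-2}e^{-2\sqrt{\lambda/\varepsilon}}$.
\end{prop}
\begin{proof}
Since $\ln(1+x)\le x$, the tuning conditions give $\tau_{\rm old}\le1/(\alpha_1+\alpha_2)$. Let $f(x)=\cos\varpi x$, where $\varpi\in(0,\pi/2)$ and $\varpi\tan\varpi=q$. Put $z=\sqrt{\ell-\varpi^2}$, so that $z\ge\sqrt\ell-\frac12>2$. By \eqref{inter}, $\K f=\cosh zx$, and by \eqref{bdry}, $|\langle k,f\rangle|\ge z\sinh z$. As $k'(0)=0$, integration by parts gives
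\[
\langle k''+k(1)k+\ell k,f\rangle=(k(1)+z^2)\langle k,f\rangle+(k'(1)+qk(1))f(1).
\]
The kernel is $K=-\ell xI_1(\xi)/\xi$ with $\xi^2=\ell(x^2-y^2)$, where $I_1$ is the modified Bessel function \cite{SK04}. Hence $k(1)=-\wp\ell/2-\ell/2-\ell^2/8$, and $|k(1)+z^2|\ge\ell^2/8-\ell/2\ge4$. Since $|f|\le1$,
\[
\sqrt{\alpha_1+\alpha_2}\ge\sqrt{\alpha_1/3}+\sqrt{\alpha_2/3}\ge4\varepsilon z\sinh z\ge\varepsilon e^{\sqrt\ell}.\qedhere
\]
\end{proof}

\subsection{P-ETC}

\subsubsection{Selection of Event-trigger Parameters}\label{param}
Choose $\sigma\in(0,1)$ and let the rate of the barrier be $b=2(1-\sigma)\nu_1$. The Lyapunov function is
\begin{equation}\label{V}
V(t)=\sum_{n\ge1}p_nw_n(t)^2.
\end{equation}
We allow two choices of weights. The \emph{unit weights} $p_n=1$ give $V=\|w\|^2$. The \emph{adapted weights} are
\[
p_n=\bar p_n=\frac{\omega_n^2+\wp^2}{\omega_n^2+Q^2},\qquad Q=q+1.
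\]
In both cases $p_1\le p_n\le1$, so $p_1\|w\|^2\le V\le\|w\|^2$. Since $Q=\wp+1+\Lambda$, the triangle inequality gives
\begin{equation}\label{pbar}
\bar p_n^{-1/2}\le1+\frac{1+\Lambda}{\sqrt{\omega_n^2+\wp^2}}.
\end{equation}
With $\delta_n(s)=1-e^{-\nu_ns}$, define the nondecreasing functions
\[
X(s)=\Big(\sum_n\frac{\delta_n(s)k_n^2}{p_n}\Big)^{1/2},\qquad Y(s)=\Big(\sum_n\delta_n(s)p_nr_n^2\Big)^{1/2},\qquad Z=XY.
\]
We call $\tau>0$ \emph{admissible} if
\begin{equation}\label{adm}
Z(\tau)\le\frac{\zeta}{1+\zeta},\qquad\text{where}\quad\zeta=\frac{e^{2\sigma\nu_1\tau}-1}{e^{2\nu_1\tau}-1}\in(0,1).
\end{equation}

\subsubsection{P-CETC}
Fix $V_0\ge V(0)$. The P-CETC has two parts:
\begin{enumerate}
\item the boundary input \eqref{zoh};
\item the event-trigger
\begin{equation}\label{trig}
t_{j+1}=\inf\{t>t_j:\ W(t)<0\},\qquad W(t)=e^{-bt}V_0-V(t).
\end{equation}
\end{enumerate}
Here $W$ is the performance residual, evaluated with the input held at $U_j$, and $\inf\emptyset=\infty$. The trigger uses neither a dynamic variable nor a timer. Lemma~\ref{hold} shows that $V$ contracts over a hold of admissible length, and Lemma~\ref{size} shows how long such a hold can be.

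\begin{lem}\label{hold}
Let Assumption~\ref{as} hold, let $\tau$ be admissible, and let $0\le s\le\tau$. If the input is constant on $[t^*,t^*+s)$, then
\begin{equation}\label{holdest}
\sqrt{V(t^*+s)}\le e^{-bs/2}\sqrt{V(t^*)}+\frac{Y(s)}{1-Z(s)}\,|d(t^*)|.
\end{equation}
\end{lem}
\begin{proof}
Take $t^*=0$ and $s>0$, and omit the argument $s$ of $\delta_n,X,Y,Z$. Put
\[
\bar d=\sup_{[0,s)}|d|<\infty,\qquad x_n=|w_n(0)|,\qquad y_n=|r_n|\bar d,\qquad D=\sum_np_n\delta_nx_n^2.
\]
Solving \eqref{modal} gives, for $0\le t\le s$,
\begin{equation}\label{two}
|w_n(t)-w_n(0)|\le\delta_n(x_n+y_n),\qquad|w_n(s)|\le(1-\delta_n)x_n+\delta_ny_n.
\end{equation}
The input is constant, so $d(t)=d(0)-\sum_nk_n(w_n(t)-w_n(0))$. By the Cauchy--Schwarz inequality, $\bar d\le|d(0)|+X\sqrt D+Z\bar d$. Since $Z<1$,
\begin{equation}\label{dbar}
\bar d\le\frac{|d(0)|+X\sqrt D}{1-Z}.
\end{equation}
The solution is the sum of the one with initial state $u[0]$ and input $\langle k,u[0]\rangle$, and the one with zero initial state and input $d(0)$. As $\sqrt V$ is a norm, we may treat them separately. For the second one, $x_n=0$, and \eqref{two}, \eqref{dbar} give $\sqrt{V(s)}\le Y\bar d\le Y|d(0)|/(1-Z)$.

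For the first one, $d(0)=0$. By \eqref{adm}, $Z/(1-Z)\le\zeta$, so \eqref{dbar} gives
\[
\sum_np_n\delta_ny_n^2=Y^2\bar d^2\le\zeta^2D.
\]
Using $2x_ny_n\le\zeta x_n^2+y_n^2/\zeta$ and $\zeta<1$ in \eqref{two}, we obtain
\[
w_n(s)^2\le\big[(1-\delta_n)^2+\zeta\delta_n(1-\delta_n)\big]x_n^2+\delta_ny_n^2/\zeta.
\]
Multiplying by $p_n$ and summing yields
\[
V(s)\le\sum_np_n\big[(1-\delta_n)^2+\zeta\delta_n(2-\delta_n)\big]x_n^2
=\sum_np_n\big[\zeta+(1-\zeta)e^{-2\nu_ns}\big]x_n^2\le F(s)V(0),
\]
where $F(s)=\zeta+(1-\zeta)e^{-2\nu_1s}$. The function $F$ is log-convex, $F(0)=1$, and $F(\tau)=e^{-b\tau}$ by the definition of $\zeta$. Hence $F(s)\le e^{-bs}$ on $[0,\tau]$.
\end{proof}

\begin{lem}\label{size}
There is $c_0>0$, depending only on $\Theta$, such that under Assumption~\ref{as}
\begin{equation}\label{taustar}
\tau^*=\frac{c_0\,\sigma^2\,\varepsilon}{(\varepsilon+\lambda_{\max})^2}
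\end{equation}
is admissible for the adapted weights, and $\bar p_1\tau^*$ is admissible for the unit weights.
\end{lem}
\begin{proof}
We first prove that
\begin{equation}\label{key}
|k_n|\le C(1+\Lambda)\,Q\sqrt{\bar p_n}/\omega_n,\qquad n\ge1.
\end{equation}
Drop the index $n$, and put $\Omega=\sqrt{\omega^2+\ell}$ and $\chi=\varphi'(1)+q\varphi(1)$. By \eqref{psi} and \eqref{kn}, it suffices to bound $\chi$. The function $E=\varphi^2+(\varphi')^2/\Omega^2$ satisfies $E(0)\le1$ and $E'=-\ell'(\varphi')^2/\Omega^4\le\Theta E$. Therefore
\begin{equation}\label{low}
\|\varphi\|_\infty\le e^{\Theta/2},\qquad|\chi|\le e^{\Theta/2}\sqrt{\omega^2+q^2+\ell(1)}.
\end{equation}
Variation of constants gives
\[
\varphi(x)=\psi(x)-\frac1\omega\int_0^x\sin(\omega(x-y))\ell(y)\varphi(y)\,dy,
\]
so $\|\varphi-\psi\|_\infty\le C\Lambda/\omega$. We have $\psi'(1)+q\psi(1)=\Lambda\psi(1)$ and $2\cos(\omega(1-y))\psi(y)=\psi(1)+\psi(2y-1)$. When we substitute these identities into $\chi$, the terms $\Lambda\psi(1)$ cancel, leaving
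\[
\chi=-\frac12\int_0^1\ell(y)\psi(2y-1)\,dy-\int_0^1\cos(\omega(1-y))\,\ell\,(\varphi-\psi)\,dy-\frac q\omega\int_0^1\sin(\omega(1-y))\,\ell\varphi\,dy.
\]
After an integration by parts, the first term is bounded by $(\ell(0)+\ell(1)+\|\ell'\|_\infty)/(4\omega)\le C\Lambda/\omega$. The other two are bounded by $C\Lambda^2/\omega$ and $Cq\Lambda/\omega$. Since $1$, $\Lambda$, and $q$ are at most $Q$,
\begin{equation}\label{high}
|\chi|\le C\Lambda Q/\omega.
\end{equation}
If $\sqrt{\omega^2+\wp^2}\ge1+\Lambda$, then $\bar p\ge1/4$ by \eqref{pbar}, and \eqref{high} gives \eqref{key}. Otherwise, $\sqrt{\omega^2+Q^2}\le2(1+\Lambda)\le2Q$. Then $Q\sqrt{\bar p}/\omega\ge1/2$, and \eqref{low} gives $|\chi|\le C(1+\Lambda)$. Thus \eqref{key} holds in both cases.

Next let $\Sigma(s)=\sum_n\delta_n(s)/\omega_n^2$. The function $(1-e^{-\varepsilon s\omega^2})/\omega^2$ decreases in $\omega$, and $\omega_n>(n-1)\pi$. Hence
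\[
\Sigma(s)\le\varepsilon s+\frac1\pi\int_0^\infty\frac{1-e^{-\varepsilon s\omega^2}}{\omega^2}\,d\omega=\varepsilon s+\sqrt{\varepsilon s/\pi}.
\]
For the adapted weights, \eqref{key} gives $X^2\le C(1+\Lambda)^2Q^2\Sigma$. By \eqref{psi}, $\bar p_nr_n^2\le2/(\omega_n^2Q^2)$, so $Y^2\le2\Sigma/Q^2$. The factor $Q$ cancels in the product, and
\begin{equation}\label{Z}
Z(s)\le C(1+\Lambda)\sqrt{\varepsilon s}\qquad\text{for }\varepsilon s\le1.
\end{equation}
Passing to the unit weights does not increase $X$, and it multiplies $Y$ by at most $\bar p_1^{-1/2}$.

Let $\tau=\tau^*$ for the adapted weights and $\tau=\bar p_1\tau^*$ for the unit weights. Since $\varepsilon\tau^*\le c_0\sigma^2/(1+\Lambda)^2$, a small enough $c_0$ ensures $Z(\tau)\le\sigma/3$ and $2\nu_1\tau\le2\pi^2c_0\le1$ in both cases. The latter inequality implies $\zeta\ge\sigma/(e-1)\ge\sigma/2$. Hence $\zeta/(1+\zeta)\ge\sigma/3$, and \eqref{adm} holds.
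\end{proof}

\begin{thm}[Results under P-CETC]\label{t1}
Let Assumption~\ref{as} hold, and choose $\sigma$ and the weights as in Section~\ref{param}. For every $u[0]\in L^2(0,1)$, the closed loop \eqref{plant}, \eqref{zoh}, \eqref{trig} has the following properties.
\begin{enumerate}
\item[R1:] $t_{j+1}-t_j\ge\tau$ for every admissible $\tau$. In particular, the minimal dwell-time is at least $\tau^*=c_0\sigma^2\varepsilon/(\varepsilon+\lambda_{\max})^2$ for the adapted weights, and at least $\bar p_1\tau^*$ for the unit weights. The constant $c_0$ depends only on $\Theta$.
\item[R2:] There is a unique solution $u\in C^0([0,\infty);L^2(0,1))$ with the regularity of Proposition~\ref{wp} between events.
\item[R3:] $V(t)\le e^{-bt}V_0$ for all $t\ge0$.
\item[R4:] If $V_0=V(0)$, then for all $t\ge0$,
\begin{equation}\label{ges}
\|u[t]\|\le Me^{-(1-\sigma)\nu_1t}\|u[0]\|,\qquad M=p_1^{-1/2}\|\K\|\,\|\K^{-1}\|.
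\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
We have $W(0)\ge0$. Suppose that the solution has been constructed up to an event $t_j$ with $W(t_j)\ge0$. Proposition~\ref{wp} continues it with the input $U_j$. Since $d(t_j)=0$, Lemma~\ref{hold} gives
\[
V(t_j+s)\le e^{-bs}V(t_j)\le e^{-b(t_j+s)}V_0,\qquad0\le s\le\tau.
\]
Thus $t_{j+1}\ge t_j+\tau$. By \eqref{trig} and continuity, $W\ge0$ up to and including $t_{j+1}$, or for all later times if $t_{j+1}=\infty$. Induction and Lemma~\ref{size} prove R1--R3. Finally, R4 follows from R3 and $p_1\|\K u\|^2\le V\le\|\K u\|^2$.
\end{proof}

\begin{rmk}\label{compare}
Theorem~\ref{t1} covers the barrier of \cite{RDCK}. Under the assumption made there, \eqref{omega} gives $\omega_1>0.65$, so every $b^*\in(0,\varepsilon/2)$ equals $2(1-\sigma)\nu_1$ for some $\sigma>0.4$. With unit weights and $V_0=\|w[0]\|^2+2m(0)/B$, R3 is the bound on $\|w[t]\|$ given by \eqref{oldbar}. Also, \eqref{pbar} gives $\bar p_1\ge(3+2\Lambda)^{-2}$. This barrier is therefore kept with a dwell-time of at least $c\,\varepsilon^3/(\varepsilon+\lambda_{\max})^4$. If $\wp\ge1+\Lambda$, then $\bar p_1\ge1/4$, and the dwell-time is at least $\tau^*/4$. The adapted weights give $\tau^*$ for every $\wp>0$, at the price of the factor $\bar p_1^{-1/2}$ in $M$.
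\end{rmk}

\subsubsection{P-PETC}
Let $\tau$ be admissible and let $0<h\le\tau$. The P-PETC uses the input \eqref{zoh} and the trigger
\begin{equation}\label{ptrig}
\begin{gathered}
t_{j+1}=\inf\{t>t_j:\ t/h\in\mathbb Z,\ \Gamma(t)>0\},\\
\Gamma(t)=\sqrt{V(t)}+\frac{e^{bh/2}Y(h)}{1-Z(h)}\,\big|U_j-\langle k,u[t]\rangle\big|-e^{-bt/2}\sqrt{V_0}.
\end{gathered}
\end{equation}
The state is needed only at multiples of $h$.

\begin{thm}[Results under P-PETC]\label{t2}
Under the hypotheses of Theorem~\ref{t1}, the trigger \eqref{ptrig} has dwell-times at least $h$, and R2--R4 hold. For the adapted weights one may take $h=\tau^*$.
\end{thm}
\begin{proof}
The dwell-time bound holds by construction, and Proposition~\ref{wp} gives R2. Suppose that $W(nh)\ge0$. If $nh$ is an event, then $d(nh)=0$, and Lemma~\ref{hold} gives $W\ge0$ on $[nh,(n+1)h]$. Otherwise $\Gamma(nh)\le0$, and for $0\le s\le h$ the same lemma gives
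\[
\sqrt{V(nh+s)}\le e^{-bs/2}\Big(\sqrt{V(nh)}+\frac{e^{bh/2}Y(h)}{1-Z(h)}|d(nh)|\Big)\le e^{-b(nh+s)/2}\sqrt{V_0}.
\]
Induction proves R3, and R4 follows as before.
\end{proof}

\subsubsection{Observer-based P-CETC}
Suppose that an observer provides an estimate $\hat u$. We assume that its error $\tilde u=u-\hat u$ is continuous in $L^2(0,1)$, does not depend on $U$, and satisfies
\begin{equation}\label{obs}
\|\tilde u[t]\|\le M_oe^{-b_ot}\|\tilde u[0]\|,\qquad b_o>b/2.
\end{equation}
See \cite{SK05} for the design of observers from boundary measurements. Let $\hat V$ be \eqref{V} evaluated at $\K\hat u$, and let $\hat N(t)=e^{bt/2}\hat V(t)^{1/2}$. For an admissible $\tau$, we use
\begin{equation}\label{otrig}
U_j=\langle k,\hat u[t_j]\rangle,\qquad t_{j+1}=\inf\{t\ge t_j+\tau:\ \hat N(t)>\varrho_j\},\qquad\varrho_j=\max_{i\le j}\hat N(t_i).
\end{equation}
Unlike \eqref{trig}, this trigger enforces the dwell-time with a timer.

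\begin{thm}[Results under observer-based P-CETC]\label{t3}
Assume the hypotheses of Theorem~\ref{t1} and an observer as above. Then \eqref{otrig} generates a unique global solution with dwell-times at least $\tau$. There is $M'$, independent of the initial data, such that
\[
\|u[t]\|+\|\hat u[t]\|\le M'e^{-(1-\sigma)\nu_1t}\big(\|u[0]\|+\|\hat u[0]\|\big),\qquad t\ge0.
\]
\end{thm}
\begin{proof}
The solution is built from Proposition~\ref{wp}, one hold at a time. Let $N=e^{bt/2}\sqrt V$ and $\eta_j=M_oe^{-(b_o-b/2)j\tau}\|\tilde u[0]\|$. Since $t_j\ge j\tau$, we have $|N-\hat N|\le\|\K\|\eta_j$ on $[t_j,\infty)$ and $e^{bt_j/2}|d(t_j)|\le\|k\|\eta_j$. By Lemma~\ref{hold}, on $[t_j,t_j+\tau]$,
\[
\hat N(t)\le\varrho_j+M_1\eta_j,\qquad M_1=2\|\K\|+\frac{e^{b\tau/2}Y(\tau)\|k\|}{1-Z(\tau)}.
\]
On the rest of the hold, $\hat N\le\varrho_j$ by \eqref{otrig} and continuity. Thus $\varrho_{j+1}\le\varrho_j+M_1\eta_j$, and $\sup_t\hat N(t)\le\hat N(0)+M_1\sum_j\eta_j$. The series is geometric. The result follows from \eqref{obs} and the equivalence of $\hat V^{1/2}$ and $\|\hat u\|$.
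\end{proof}

\subsection{Optimality of the Dwell-time}
We now show that, for strong reaction, no trigger improves the order of \eqref{taustar}. Instability under periodic sampling would not suffice, because a trigger might choose its times so that the effects of successive updates cancel. We rule this out by showing that the latest update always dominates all the earlier ones.

Replacing $t$ by $\varepsilon t$ and $\lambda$ by $\ell$ leaves $k$, $\wp$, and $\Theta$ unchanged. We therefore take $\varepsilon=1$ in the two lemmas and in the proofs, so that $\nu_n=\omega_n^2$. Let $\mu_1<\mu_2<\cdots$ be the eigenvalues of $f\mapsto-f''-\ell f$ with the homogeneous boundary conditions of \eqref{plant}, and put $\varsigma=-\mu_1$.

\begin{lem}\label{eig}
Let Assumption~\ref{as} hold. If $\ell_{\min}$ is large enough in terms of $\Theta$, then
\[
0<\ell_{\min}-\pi^2\le\varsigma\le\ell_{\max},\qquad0\le\nu_n-\mu_n\le\ell_{\max}\quad(n\ge1),
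\]
and $\nu_n-\mu_n\ge\ell_{\min}/2$ whenever $\omega_n\le\ell_{\min}/8$.
\end{lem}
\begin{proof}
Let $\tilde\omega_n$ solve \eqref{omega} with $q$ in place of $\wp$. Then $\omega_n\le\tilde\omega_n\le\min\{\omega_n+\pi/2,\,n\pi\}$. The min-max principle gives $\tilde\omega_n^2-\ell_{\max}\le\mu_n\le\tilde\omega_n^2-\ell_{\min}$. This proves the bounds on $\varsigma$, as well as
\[
\ell_{\min}-\pi\omega_n-\pi^2/4\le\nu_n-\mu_n\le\ell_{\max}.
\]
The left side is at least $\ell_{\min}/2$ if $\omega_n\le\ell_{\min}/8$ and $\ell_{\min}\ge24$.

It remains to show that $\mu_n\le\omega^2$ when $\omega=\omega_n>\ell_{\min}/8$. With $\Omega=\sqrt{\omega^2+\ell}$, write the solution of \eqref{phi} in Pr\"ufer form, $\varphi_n=r\cos\vartheta$ and $\varphi_n'=-r\Omega\sin\vartheta$ with $r>0$. Then
\[
\vartheta'=\Omega-\frac{\ell'}{4\Omega^2}\sin2\vartheta,\qquad\vartheta(0)=-\theta_2\pi/2.
\]
By Sturm oscillation theory \cite[Chapter 5]{Tes}, $\mu_n\le\omega^2$ if and only if
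\begin{equation}\label{sturm}
\vartheta(1)\ge(n-1)\pi+\arctan\big(q/\Omega(1)\big).
\end{equation}
The equation for $\vartheta$ gives $1=\vartheta'/\Omega+\ell'\sin(2\vartheta)/(4\Omega^3)$, and so
\[
\int_0^1\frac{\ell'\sin2\vartheta}{4\Omega^2}\,dx=-\int_0^1\frac{\ell'}{8\Omega^3}(\cos2\vartheta)'\,dx+\int_0^1\frac{(\ell')^2\sin^22\vartheta}{16\,\Omega^5}\,dx.
\]
Integrate the first term on the right by parts. Since $\|\ell'\|_\infty,\|\ell''\|_\infty\le2\Theta\Lambda$ and $\Lambda,\omega\ge1$, the whole expression is bounded in absolute value by $C\Lambda^2/\omega^3$. Moreover, $\Omega\ge\omega+\ell/(2\omega)-\ell^2/(8\omega^3)$. Together with \eqref{omega}, this gives
\[
\vartheta(1)\ge(n-1)\pi+\arctan(\wp/\omega)+\Lambda/\omega-C\Lambda^2/\omega^3.
\]
By subadditivity, $\arctan(q/\Omega(1))\le\arctan(\wp/\omega)+\arctan(\Lambda/\omega)$. For $x=\Lambda/\omega\le4\Theta$, we have $x-\arctan x\ge x^3/(3+3x^2)\ge cx^3$. The left side of \eqref{sturm} therefore exceeds the right side by at least $(c\Lambda^3-C\Lambda^2)/\omega^3$, which is positive for large $\Lambda$.
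\end{proof}

Let $v$ solve \eqref{plant} with $v[0]=0$ and $U\equiv1$, and define
\[
g(t)=1-\langle k,v[t]\rangle.
\]
This is the response of the holding error to a unit jump in the input.

\begin{lem}\label{sub}
Let Assumption~\ref{as} hold, and put $\bar\tau=2500/\ell_{\min}^2$. If $\ell_{\min}$ is large enough in terms of $\Theta$, then for all $t,t'\ge\bar\tau$,
\begin{equation}\label{submult}
g(t)\ge13e^{\varsigma t},\qquad g(t+t')\le\tfrac16\,g(t)g(t').
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: the Laplace transform.} Let $\phi_s$ solve $\phi_s''+\ell\phi_s=s\phi_s$ with $(\phi_s(0),\phi_s'(0))=(\theta_1,\theta_2)$. Put
\[
P(s)=\phi_s'(1)+q\phi_s(1),\qquad T(s)=(\K\phi_s)'(1)+\wp(\K\phi_s)(1).
\]
By \eqref{inter}, these are the characteristic functions of the plant and of the target system. As for any regular Sturm--Liouville problem with separated boundary conditions, they are entire of order $1/2$, and their zeros $-\mu_n$ and $-\nu_n$ are simple \cite[Section 1.1]{FY}.

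Let $f_n$ be a normalized eigenfunction for $\mu_n$. For large real $s$, the Laplace transform of $\langle v[t],f_n\rangle$ is $f_n(1)/(s(s+\mu_n))$. Green's formula gives $(s+\mu_n)\langle\phi_s,f_n\rangle=f_n(1)P(s)$. Hence the transform of $v$ is $\phi_s/(sP(s))$. By \eqref{bdry}, $\langle k,\phi_s\rangle=P(s)-T(s)$, and therefore
\begin{equation}\label{prod}
s\int_0^\infty e^{-st}g(t)\,dt=\frac{T(s)}{P(s)}=\prod_{n\ge1}\frac{s+\nu_n}{s+\mu_n}.
\end{equation}
Hadamard's theorem gives the last equality up to a constant factor. This factor is $1$: as $s\to\infty$, the left side tends to $g(0)=1$, and the product tends to $1$ because $\nu_n-\mu_n$ is bounded.

\emph{Step 2: a positive series.} Let $G(t)=e^{-\varsigma t}g(t)$. Put $B_n=\varsigma+\nu_n$ for $n\ge1$, $A_1=\varsigma$, and $A_n=\varsigma+\mu_n$ for $n\ge2$. By Lemma~\ref{eig}, $0<A_n\le B_n$. Define
\[
H(x)=\sum_{n\ge1}\int_{A_n}^{B_n}e^{-\xi x}\,d\xi,\qquad x>0.
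\]
This function is positive and nonincreasing, and its integral is $\sum_n\ln(B_n/A_n)<\infty$. Evaluating \eqref{prod} at $s+\varsigma$ gives
\[
s\int_0^\infty e^{-st}G(t)\,dt=\prod_{n\ge1}\frac{s+B_n}{s+A_n}=\exp\Big(\int_0^\infty e^{-sx}H(x)\,dx\Big).
\]
We expand the exponential and use uniqueness of the Laplace transform for continuous functions. This yields
\begin{equation}\label{series}
G(t)=\sum_{i\ge0}\frac{S_i(t)}{i!},\qquad S_0=1,\qquad S_i(t)=\int_{\substack{x_1,\dots,x_i>0\\x_1+\dots+x_i\le t}}H(x_1)\cdots H(x_i)\,dx.
\end{equation}

\emph{Step 3: submultiplicativity.} We claim that, for $t,t'>0$,
\begin{equation}\label{cut}
S_n(t+t')\le\sum_{i=0}^nS_i(t)S_{n-i}(t'),\qquad S_{i+1}(t)\ge\frac{S_1(t)S_i(t)}{i+1}.
\end{equation}
For the first inequality, split the domain according to the largest $i\in\{0,\dots,n\}$ with $x_1+\dots+x_i\le t$. The part $i=n$ contributes $S_n(t)$. For $i<n$, replace $x_{i+1}$ by $x_{i+1}'=x_1+\dots+x_{i+1}-t\in(0,x_{i+1}]$. The Jacobian is $1$, we have $H(x_{i+1})\le H(x_{i+1}')$, and $x_{i+1}'+x_{i+2}+\dots+x_n\le t'$. So this part contributes at most $S_i(t)S_{n-i}(t')$.

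For the second inequality, the substitution $x=ty$ shows that $S_i(t)/t^i$ is nonincreasing. Thus
\[
S_{i+1}(t)=\int_0^tH(x)S_i(t-x)\,dx\ge S_i(t)\int_0^tH(x)\Big(1-\frac xt\Big)^i dx\ge\frac{S_i(t)S_1(t)}{i+1},
\]
where the last step is Chebyshev's integral inequality for two nonincreasing functions. This proves \eqref{cut}.

The second inequality in \eqref{cut} implies
\[
\sum_{i\ge0}\frac{S_i(t)}{i!\,(i+1)^2}\le\frac1{S_1(t)}\sum_{i\ge0}\frac{S_{i+1}(t)}{(i+1)!}\le\frac{G(t)}{S_1(t)}.
\]
We also have $\binom{i+j}{i}^{-1}\le(i+1)^{-2}+(j+1)^{-2}$. This is clear if $ij=0$. Otherwise it follows from $\binom{i+j}i\ge1+ij\ge(i+1)(j+1)/2$ and the arithmetic-geometric mean inequality. Combining these facts with \eqref{series} and the first inequality in \eqref{cut}, we get
\begin{equation}\label{Gsub}
G(t+t')\le\sum_{i,j\ge0}\binom{i+j}i^{-1}\frac{S_i(t)}{i!}\frac{S_j(t')}{j!}\le\Big(\frac1{S_1(t)}+\frac1{S_1(t')}\Big)G(t)G(t').
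\end{equation}

\emph{Step 4: the size of $S_1$.} For $2\le n\le\ell_{\min}/(8\pi)$, Lemma~\ref{eig} and \eqref{psi} give $B_n-A_n\ge\ell_{\min}/2$ and $B_n\le\Theta\ell_{\min}+n^2\pi^2$. Hence
\[
S_1(\bar\tau)\ge e^{-\Theta\ell_{\min}\bar\tau}\,\frac{\ell_{\min}}2\sum_{2\le n\le\ell_{\min}/(8\pi)}\frac{1-e^{-n^2\pi^2\bar\tau}}{n^2\pi^2}.
\]
The right side depends only on $\ell_{\min}$ and $\Theta$. As $\ell_{\min}\to\infty$, the first factor tends to $1$, and the rest is a Riemann sum with nodes $z=50n\pi/\ell_{\min}$. The limit is
\[
\frac{50}{2\pi}\int_0^{50/8}\frac{1-e^{-z^2}}{z^2}\,dz\ge\frac{50\sqrt\pi-8}{2\pi}>12.
\]
For large $\ell_{\min}$, we thus have $S_1(t)\ge12$ for all $t\ge\bar\tau$. Now $G\ge1+S_1$ and \eqref{Gsub} give \eqref{submult}.
\end{proof}

\begin{thm}[Results under an arbitrary trigger]\label{t4}
There is $C_0$, depending only on $\Theta$, with the following property. Let Assumption~\ref{as} hold and let $\lambda_{\min}\ge C_0\varepsilon$. Apply \eqref{zoh}, with the gain \eqref{gain}, along any finite or infinite sequence of events satisfying
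\[
t_{j+1}-t_j\ge\frac{2500\,\varepsilon}{\lambda_{\min}^2}\qquad\text{for all }j.
\]
Then, for every initial state in the nonempty open cone $3|\langle k,u[0]\rangle|>\|k\|\,\|u[0]\|$, the solution of \eqref{plant} is unbounded. More precisely:
\begin{enumerate}
\item[R1:] At every event, $\|u[t_j]\|\ge\frac14\,6^j\,e^{(\lambda_{\min}-\varepsilon\pi^2)t_j}\|u[0]\|$.
\item[R2:] If there is a last event, then $\|u[t]\|\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\varepsilon=1$, and choose $C_0$ so that Lemmas~\ref{eig} and~\ref{sub} apply. Since $g$ is not constant, $k\ne0$, and the cone contains $k$.

Let $a_0=U_0$ and $a_j=U_j-U_{j-1}$ for $j\ge1$. Let $y(t)$ be the value of $\langle k,u[t]\rangle$ for the same initial state and zero input. By self-adjointness, $|y(t)|\le\|k\|\|u[0]\|e^{\varsigma t}$. By linearity,
\begin{equation}\label{super}
U_j-\langle k,u[t]\rangle=\sum_{i\le j}a_ig(t-t_i)-y(t),\qquad t_j\le t\le t_{j+1}.
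\end{equation}
The terms on the right other than $a_jg(t-t_j)$ have total absolute value at most
\[
R_j(t)=\|k\|\|u[0]\|e^{\varsigma t}+\sum_{i<j}|a_i|\,g(t-t_i).
\]
We prove by induction that $R_j(t_j)\le3|a_j|$. For $j=0$, this follows from the cone condition. Suppose that it holds for $j$, and let $t\ge t_j+\bar\tau$. By Lemma~\ref{sub}, $e^{\varsigma(t-t_j)}\le g(t-t_j)/6$ and $g(t-t_i)\le g(t_j-t_i)g(t-t_j)/6$ for $i<j$. Hence
\[
R_j(t)\le\tfrac16R_j(t_j)\,g(t-t_j)\le\tfrac12|a_j|\,g(t-t_j).
\]
It follows from \eqref{super} that
\begin{equation}\label{dom}
\big|U_j-\langle k,u[t]\rangle\big|\ge\tfrac12|a_j|\,g(t-t_j),\qquad t_j+\bar\tau\le t\le t_{j+1}.
\end{equation}
If $t_{j+1}<\infty$, the left side at $t=t_{j+1}$ is $|a_{j+1}|$. Therefore
\[
R_{j+1}(t_{j+1})\le\tfrac32|a_j|\,g(t_{j+1}-t_j)\le3|a_{j+1}|,
\]
which completes the induction.

By \eqref{dom} and \eqref{submult}, $|a_{j+1}|\ge6e^{\varsigma(t_{j+1}-t_j)}|a_j|$. Thus $\sum_{i<j}|a_i|\le|a_j|/5$, and
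\[
\|k\|\|u[t_j]\|\ge|U_j|\ge\tfrac45|a_j|\ge\tfrac45\,6^je^{\varsigma t_j}|a_0|\ge\tfrac4{15}\,6^je^{\varsigma t_j}\|k\|\|u[0]\|.
\]
Since $\varsigma\ge\ell_{\min}-\pi^2$, this proves R1. If $t_j$ is the last event, then $a_j\ne0$ and \eqref{dom} holds for all large $t$, which proves R2.
\end{proof}

\begin{rmk}
Let $\tau_{\rm opt}$ be the supremum of the minimal dwell-times of all triggers that keep every solution of \eqref{plant}, \eqref{zoh} bounded. Under Assumption~\ref{as} and $\lambda_{\min}\ge C_0\varepsilon$, Theorems~\ref{t1} and~\ref{t4} give
\[
c\,\frac{\varepsilon}{\lambda_{\max}^2}\le\tau_{\rm opt}\le2500\,\Theta^2\,\frac{\varepsilon}{\lambda_{\max}^2},
\]
uniformly in $q$. For fixed $\sigma$ and $\Theta$, the P-CETC with adapted weights is therefore optimal up to a constant factor, even among triggers that are only required to keep the state bounded. We have not optimized the constants.
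\end{rmk}

\section{Numerical Example}
We evaluate \eqref{adm} for the example of \cite{RDCK}: $\varepsilon=0.1$, $\lambda=0.25$, $q=2$, and $\theta_1=1$, so that $\wp=0.75$. We use the unit weights and the same barrier rate, $b=b^*=0.0383$. Here $\varphi_n(x)=\cos(x\sqrt{\omega_n^2+2.5})$, so \eqref{kn} is explicit. The numbers below are rounded evaluations of these formulas, not simulation results.
\begin{center}
\begin{tabular}{c|cccc}
$n$&1&2&3&4\\\hline
$\omega_n$&0.771&3.361&6.400&9.504\\
$k_n^2$&5.37&0.208&0.020&0.004\\
$r_n^2$&1.762&0.0140&0.0012&0.0002
\end{tabular}
\end{center}
For $\tau=1.8$\,s, we find $X^2\approx0.752$ and $Y^2\approx0.193$. Thus $Z\approx0.381$, while $\zeta/(1+\zeta)\approx0.396$. The criterion gives a minimal dwell-time of $1.8$\,s, compared with $0.01$\,s in \cite{RDCK}, for the same gain and the same bound on $\|w[t]\|$. The longer average dwell-times reported there refer to one initial condition, whereas this bound applies to all of them.

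\section{Conclusions}
For the backstepping gain of \cite{RDCK} with $\wp>0$, triggering at the barrier gives exponential stability with a minimal dwell-time of order at least $\varepsilon/(\varepsilon+\lambda_{\max})^2$. The constant depends on the shape of $\lambda$ and on the fraction of the nominal rate that is retained. For strong reaction, no trigger for this gain achieves a better order, so a longer minimal dwell-time requires a different control law. The sharp constant and the best achievable average dwell-time remain open.

\end{document}
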